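# A Short Convergence Proof for a Continuation Method for Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the main convergence theorem for the continuation method of Kanzow and Jiang. For a solvable, smooth, monotone variational inequality with concave, strictly feasible constraints, all perturbed problems have unique solutions. If the barrier and regularization parameters tend to zero and the ratio of the first to the second stays bounded, these solutions are bounded and accumulate only at KKT-points. Existence and boundedness both follow from a single estimate.

**Key words.** Variational inequality problems, monotone functions, continuation methods, Slater condition.

**AMS (MOS) subject classifications.** 90C33, 65K10, 65H10.

**Abbreviated title.** A Short Convergence Proof.

## 1 Introduction

Let $F:\Re^n\to\Re^n$ and $g:\Re^n\to\Re^m$ be given, and put $X:=\{x\in\Re^n \mid g(x)\ge 0\}$. The *variational inequality problem* VIP$(X,F)$ asks for a point $x^*\in X$ with

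$$F(x^*)^T(x-x^*)\ge 0\quad\text{for all }x\in X.$$

We are concerned with smooth problems in which $F$ is monotone and the components of $g$ are concave.

Kanzow and Jiang [10] treat such problems by perturbing the KKT-conditions with a barrier parameter $\mu>0$ and a regularization parameter $\varepsilon>0$. Their main convergence theorem [10, Theorem 3.11] assumes that VIP$(X,F)$ is solvable and that the linear independence constraint qualification (LICQ) holds throughout $X$. It states that each perturbed problem has exactly one solution. If $\mu_k,\varepsilon_k\to0$ with $\mu_k=O(\varepsilon_k)$, it also states that these solutions have accumulation points, all of which are KKT-points.

The proof in [10] has three separate parts. Solvability of the perturbed problems comes from the existence theorem for strongly monotone variational inequalities, together with a path existence theorem quoted from [9] (see also [11]). The primal variables are bounded by comparison with a KKT-point, which requires a multiplier rule. The dual variables are bounded by a normalization and contradiction argument based on LICQ.

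Other approaches to the existence of such paths use maximal monotone operators, as in Güler [6], or the theory of local homeomorphisms, as in Monteiro and Pang [12] and [3, Chapter 11]. Zhao and Li [14] study a related regularized path for complementarity problems. An elementary existence proof for monotone variational inequalities on compact sets is given by Crouzeix [1].

The proof given here rests on one observation: the estimate which bounds the path also proves that the path exists, provided it is stated for *approximate* solutions. Applied to a minimizing sequence for the residual, it shows that the residual has a minimizer, and differentiation shows that the minimum is zero. Applied to the exact solutions, it bounds their primal and dual parts. We therefore need no existence theorem for variational inequalities, no multiplier rule, and no fixed point or implicit function theorem. The only tools are differential calculus and the Bolzano–Weierstrass theorem. In addition, LICQ can be weakened to the existence of a strictly feasible point.

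The individual devices are known. Eliminating the multipliers by a logarithmic barrier is classical [4], as is bounding them by means of a strictly feasible point; for multipliers of inexact interior-point iterates, see [7]. Solving an equation by minimizing its residual is also standard, see [13] and, for the related merit function approach, [5]. Our primal bound is a variant of [10, Lemma 3.10]. The contribution of this note is to combine these devices so that no separate existence theory is needed.

Section 2 fixes the assumptions and notation. Section 3 states the method and proves the theorem. Section 4 comments on the hypotheses.

## 2 Background Material

Our standing assumptions are that $F$ is continuously differentiable and monotone on $X$, and that the functions $g_i$ $(i\in I:=\{1,\dots,m\})$ are concave and twice continuously differentiable. This is the setting of [10]. We write $\|\cdot\|$ for the Euclidean norm and $\nabla g(x)$ for the $m\times n$ Jacobian of $g$. The set of *strictly feasible points*

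$$X^\circ:=\{x\in\Re^n\mid g_i(x)>0\ \ (i\in I)\}$$

is open and convex.

**2.1 Definition.** The function $F$ is *monotone* on $X$ if $(F(x)-F(u))^T(x-u)\ge0$ for all $x,u\in X$.

**2.2 Definition.** *LICQ* holds at $x\in X$ if the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent.

LICQ will enter only through the following familiar fact.

**2.3 Lemma.** *If LICQ holds at some $x\in X$, then $X^\circ\neq\emptyset$.*

**Proof.** By linear independence, there is a vector $d$ with $\nabla g_i(x)^Td=1$ whenever $g_i(x)=0$. Then $x+td\in X^\circ$ for small $t>0$. □

## 3 Continuation Method

For $\mu,\varepsilon\ge0$, the perturbed problem PVIP$(X,F,\mu,\varepsilon)$ is the following system in $w=(x,y,z)\in\Re^n\times\Re^m\times\Re^m$:

$$\begin{aligned}F(x)+\varepsilon x-\nabla g(x)^Ty&=0,\\ g(x)-z&=0,\\ y\ge0,\ z\ge0,\ y_iz_i&=\mu\quad(i\in I).\end{aligned}\tag{1}$$

Its solutions for $\mu=\varepsilon=0$ are the *KKT-points* of VIP$(X,F)$. The method of [10] reads as follows.

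**3.1 Algorithm.**

(S.0) Take positive sequences $\{\mu_k\}$, $\{\varepsilon_k\}$ decreasing to $0$ and a starting vector $w^0$. Put $k:=0$.

(S.1) Stop if $w^k$ is a KKT-point of VIP$(X,F)$.

(S.2) Let $w^{k+1}$ be a solution of PVIP$(X,F,\mu_{k+1},\varepsilon_{k+1})$.

(S.3) Increase $k$ by one and return to (S.1).

In [10], following [8], the last line of (1) is written as $y_i+z_i=\sqrt{(y_i-z_i)^2+4\mu}$. This is the same condition: squaring shows that it means $y_i+z_i\ge0$ and $y_iz_i=\mu$, and $\mu\ge 0$ then forces $y_i,z_i\ge0$.

We first eliminate $y$ and $z$. For $\mu,\varepsilon>0$ and $x\in X^\circ$, define

$$y_\mu(x):=\big(\mu/g_i(x)\big)_{i\in I},\qquad G_{\mu,\varepsilon}(x):=F(x)+\varepsilon x-\nabla g(x)^Ty_\mu(x).$$

The solutions of (1) are exactly the triples $(x,y_\mu(x),g(x))$ with $x\in X^\circ$ and $G_{\mu,\varepsilon}(x)=0$. The term $-\nabla g(x)^Ty_\mu(x)$ is monotone on $X^\circ$, because it is the gradient of the convex function $-\mu\sum_i\log g_i$. Hence

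$$(G_{\mu,\varepsilon}(x)-G_{\mu,\varepsilon}(u))^T(x-u)\ge\varepsilon\|x-u\|^2\quad\text{for all }x,u\in X^\circ.\tag{2}$$

The next lemma is the estimate announced in the introduction.

**3.2 Lemma.** *Suppose that VIP$(X,F)$ has a solution $x^*$ and that $X^\circ\ne\emptyset$. For every $c>0$ there is a constant $C>0$ such that $\|x\|\le C$ and $\|y_\mu(x)\|\le C$ whenever*

$$x\in X^\circ,\qquad 0<\varepsilon\le c,\qquad 0<\mu\le c\varepsilon,\qquad\|G_{\mu,\varepsilon}(x)\|\le c\varepsilon.$$

**Proof.** Put $y:=y_\mu(x)>0$ and $r:=G_{\mu,\varepsilon}(x)$. For every $u\in X$, concavity of the $g_i$ and monotonicity of $F$ give

$$\begin{aligned}0\le y^Tg(u)&\le y^Tg(x)+y^T\nabla g(x)(u-x)\\&=m\mu+(F(x)+\varepsilon x-r)^T(u-x)\\&\le m\mu+(F(u)+\varepsilon x-r)^T(u-x).\end{aligned}\tag{3}$$

First take $u=x^*$. Since $F(x^*)^T(x^*-x)\le0$, division by $\varepsilon$ yields $(x-r/\varepsilon)^T(x-x^*)\le mc$. Therefore

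$$\|x-x^*\|^2\le mc+(\|x^*\|+c)\,\|x-x^*\|,$$

so $\|x\|\le R$ for a constant $R$ depending only on $m$, $c$ and $x^*$.

Now take $u=a$, where $a$ is a fixed point of the set $X^\circ$. Then (3) gives

$$0<y_i\,g_i(a)\le y^Tg(a)\le mc^2+(\|F(a)\|+cR+c^2)(\|a\|+R)\quad(i\in I),$$

which bounds $y$ because $g_i(a)>0$. □

We can now prove the main result. It contains [10, Theorem 3.11], where LICQ is required at every point of $X$.

**3.3 Theorem.** *Under the standing assumptions, suppose that VIP$(X,F)$ has a solution. Suppose also that LICQ holds at some point of $X$ or, more generally, that $X^\circ\neq\emptyset$.*

(a) *For all $\mu>0$ and $\varepsilon>0$, PVIP$(X,F,\mu,\varepsilon)$ has exactly one solution $w(\mu,\varepsilon)$. In particular, Algorithm 3.1 is well-defined.*

(b) *Let $\{\mu_k\}$ and $\{\varepsilon_k\}$ be positive sequences tending to $0$, with $\mu_k\le\alpha\varepsilon_k$ for some $\alpha>0$. Then $\{w(\mu_k,\varepsilon_k)\}$ is bounded and so has an accumulation point. Each of its accumulation points is a KKT-point of VIP$(X,F)$.*

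**Proof.** By Lemma 2.3, we have $X^\circ\ne\emptyset$ in either case.

(a) Write $G:=G_{\mu,\varepsilon}$. By (2), $G$ has at most one zero in $X^\circ$. To find one, choose $u^j\in X^\circ$ with $\|G(u^j)\|\to\inf_{X^\circ}\|G\|$. Lemma 3.2, applied with $c:=\max\{\varepsilon,\ \mu/\varepsilon,\ \sup_j\|G(u^j)\|/\varepsilon\}$, gives

$$\|u^j\|\le C\quad\text{and}\quad g_i(u^j)\ge\mu/C\quad(i\in I).$$

Thus a subsequence converges to a point $\bar x\in X^\circ$, which minimizes $\frac12\|G\|^2$ on this open set. The derivative of this function at $\bar x$ in the direction $r:=G(\bar x)$ therefore vanishes, and (2) yields

$$0=r^T\nabla G(\bar x)\,r=\lim_{t\downarrow0}\frac{r^T\big(G(\bar x+tr)-G(\bar x)\big)}{t}\ge\varepsilon\|r\|^2.\tag{4}$$

Hence $G(\bar x)=0$.

(b) Write $w(\mu_k,\varepsilon_k)=(x^k,y^k,z^k)$. Since $G_{\mu_k,\varepsilon_k}(x^k)=0$, Lemma 3.2 with $c:=\max\{\alpha,\sup_k\varepsilon_k\}$ bounds $x^k$ and $y^k$, and hence also $z^k=g(x^k)$. Passing to the limit in (1) along any convergent subsequence gives (1) with $\mu=\varepsilon=0$. □

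## 4 Final Remarks

The proof of the theorem is complete at this point. We add three comments on its hypotheses.

**Sharpness.** The condition $X^\circ\neq\emptyset$ is necessary for part (a), since any solution of (1) with $\mu>0$ has $x\in X^\circ$. The condition $\mu_k=O(\varepsilon_k)$ cannot be dropped from part (b): for $n=m=1$, $F=0$ and $g(x)=x$, the solution of (1) has $x=\sqrt{\mu/\varepsilon}$.

**Smoothness.** Theorem 3.3 remains true if $F$ is only continuous and $g$ is only continuously differentiable. The one step which uses more smoothness is (4). It can be replaced by a classical argument from the theory of monotone operators (cf. [2, Chapter 3]).

Peano's theorem states that an initial value problem with a continuous right-hand side on an open set has a local solution. So there is a curve $\xi:[0,T)\to X^\circ$ with $\xi'=-G(\xi)$ and $\xi(0)=\bar x$. For $0<h<T$, inequality (2) shows that $\delta(t):=\|\xi(t+h)-\xi(t)\|^2$ satisfies $\delta'\le-2\varepsilon\delta$ on $[0,T-h)$. Thus

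$$\|\xi(t+h)-\xi(t)\|\le e^{-\varepsilon t}\|\xi(h)-\xi(0)\|.$$

Fix $t\in(0,T)$, divide by $h$ and let $h\downarrow0$. This gives $\|G(\xi(t))\|\le e^{-\varepsilon t}\|G(\bar x)\|$. Since $\bar x$ minimizes $\|G\|$, we again obtain $G(\bar x)=0$.

**Equality constraints.** As in [10], we have left out affine constraints $Ax=b$. If they are present, LICQ includes the rows of $A$, and system (1) acquires the equation $Ax=b$ and a term $-A^Tv$ in its first line.

This case reduces to the one above. Write $x=x_0+Zs$, where $x_0$ is the least-norm solution of $Ax=b$ and the columns of $Z$ are an orthonormal basis of $\ker A$. Then $Z^Tx=s$, so multiplying the first line by $Z^T$ produces system (1) for the functions $Z^TF(x_0+Zs)$ and $g(x_0+Zs)$. This reduced problem inherits monotonicity, concavity, solvability and LICQ, so Theorem 3.3 applies to it. Each of its solutions extends uniquely to a solution of the full system by

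$$v=(AA^T)^{-1}A\big(F(x)+\varepsilon x-\nabla g(x)^Ty\big).$$

Since $v$ depends continuously on $(x,y,\varepsilon)$, both parts of the theorem carry over.

## References

[1] J.-P. Crouzeix: *An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case.* Journal of Optimization Theory and Applications, 2016, doi:10.1007/s10957-015-0760-6.

[2] K. Deimling: *Nonlinear Functional Analysis.* Springer-Verlag, Berlin, 1985.

[3] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer-Verlag, New York, 2003.

[4] A. V. Fiacco and G. P. McCormick: *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* John Wiley & Sons, New York, 1968.

[5] M. Fukushima: *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.* Mathematical Programming 53, 1992, pp. 99–110.

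[6] O. Güler: *Existence of interior points and interior paths in nonlinear monotone complementarity problems.* Mathematics of Operations Research 18, 1993, pp. 128–147.

[7] G. Haeser, O. Hinder and Y. Ye: *On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods.* arXiv:1707.07327, 2017.

[8] C. Kanzow: *Some noninterior continuation methods for linear complementarity problems.* SIAM Journal on Matrix Analysis and Applications 17, 1996, pp. 851–868.

[9] C. Kanzow and H. Jiang: *A continuation method for strongly monotone variational inequalities.* Preprint 85, Institute of Applied Mathematics, University of Hamburg, October 1994.

[10] C. Kanzow and H. Jiang: *A continuation method for the solution of monotone variational inequality problems.* Manuscript, June 1995.

[11] C. Kanzow and H. Jiang: *A continuation method for (strongly) monotone variational inequalities.* Mathematical Programming 81, 1998, pp. 103–125.

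[12] R. D. C. Monteiro and J.-S. Pang: *Properties of an interior-point mapping for mixed complementarity problems.* Mathematics of Operations Research 21, 1996, pp. 629–654.

[13] J. M. Ortega and W. C. Rheinboldt: *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[14] Y.-B. Zhao and D. Li: *On a new homotopy continuation trajectory for nonlinear complementarity problems.* Mathematics of Operations Research 26, 2001, pp. 119–146.
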